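# A Nearly Tight Communication Lower Bound for Non-Convex Decision Making in Large Teams of Fixed Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the communication a team needs to reach an ε-stationary point of a smooth non-convex objective, when each agent knows only its own part of the gradient. Gradient negotiation, as proposed by Mathews, Durrant-Whyte and Prokopenko, uses $O(\epsilon^{-2})$ rounds of short messages. It is shown that no protocol improves this exponent for all team sizes. For every $\delta>0$ and $\ell\ge1$, a sufficiently large but fixed number of agents with scalar decisions needs $\epsilon^{-2+\delta}$ rounds in the worst case, for all small ε. This holds with unlimited local computation, shared randomness and messages of $\epsilon^{-\ell}$ bits. The construction gives the same exponent for centralised gradient methods in a large fixed dimension. In contrast, two agents need only $O(\log^2(1/\epsilon))$ bits if one of them has a scalar decision.**

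## I. Introduction

In the team decision problem of Mathews, Durrant-Whyte and Prokopenko [1], each agent can evaluate the gradient of a common objective with respect to its own decision only. The agents take gradient steps and exchange the results. The step sizes depend on the coupling and the delays, refining the analysis of [2] (see also [3]). The search application in [1] is non-convex, and the method then guarantees only a stationary point.

The restriction to local gradients is introduced in [1] to rule out a centralised solution, but it leaves the agents considerable power. An agent may evaluate its gradient anywhere, and can therefore reconstruct the objective up to a function of the other decisions. It could solve its own subproblem globally, or transmit a detailed model instead of a decision. The decision spaces in such applications also have a fixed dimension. For convex problems of fixed dimension, communication polylogarithmic in the accuracy is known to be achievable [4]. This paper asks whether these resources permit a substantial improvement on gradient negotiation.

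Existing lower bounds are of two kinds. The first counts oracle calls. Carmon *et al.* [5] prove that $\Omega(\epsilon^{-2})$ calls are necessary, and Sun and Hong [6] give a distributed counterpart for a restricted class of first-order methods. Both need a dimension that grows polynomially in $1/\epsilon$. In fixed dimension, the lower bounds in [7]–[10] do not exceed order $\epsilon^{-1}$. Oracle bounds also do not constrain agents whose local evaluations are free.

The second kind counts bits and applies to every protocol. The closest results are those of Babichenko, Dobzinski and Nisan [11] on local search, and Babichenko and Rubinstein [12] on potential games. They establish hardness of these problems, but do not give an exponent matching that of the gradient method.

This paper makes two contributions:

(i) For large teams of fixed size, it proves a lower bound of $\epsilon^{-2+\delta}$ rounds for all randomised protocols whose message length is bounded by a given polynomial in $1/\epsilon$.

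(ii) It proves the same exponent for oracle calls in a large fixed dimension.

To the author's knowledge neither bound was previously known. A short protocol shows that the first bound fails for the smallest teams.

Several ingredients are borrowed. Hidden valleys appear in [7], sequentially revealed random information in [5], and a clock coordinate in [13]. Enforcing pointers through the objective and tying two copies of the variables together follow [11], [12]. The passage from queries to communication uses the simulation theorem of [14], which builds on [15]. The new steps are a recursion that multiplies the number of sequential stages across scales, and an embedding that respects those scales.

Section II defines the problem and states the results. Section III builds a function that is hard to query. Section IV distributes it over a team and completes the proofs, and Section V concludes.

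## II. Decentralised Decision Problem

Agent $i\in\{1,\dots,p\}$ controls $\mathbf v_i\in\mathbb R^{d_i}$. The team decision $\mathbf v$ has dimension $d=\sum_i d_i$, and is *ε-stationary* if $\|\nabla J(\mathbf v)\|\le\epsilon$. Throughout, $\epsilon\le1/2$.

*Assumption 1 (Objective Function):* $J$ is twice continuously differentiable and $J(0)-\inf J\le1$. It need not be convex.

*Assumption 2 (Coupling):* There are constants $K_{ij}=K_{ji}$ with $\|\nabla^2_{ij}J\|\le K_{ij}$ everywhere and $\sum_jK_{ij}\le1$ for every $i$.

This implies $\|\nabla^2J\|\le1$. The two bounds of 1 are normalisations. For an initial gap $\Delta$ and total coupling $K$, replace $\epsilon$ by $\epsilon/\sqrt{K\Delta}$.

*Assumption 3 (Information):* Agent $i$ knows the whole function $\nabla_iJ$ and has no other information about the instance. Its computation is unlimited.

### A. Protocols

In each *round*, every agent broadcasts a string of a prescribed length. The string may depend on the agent's information, on all earlier messages and on shared randomness. After the last round each agent chooses its own decision.

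A protocol *succeeds* if, for every $J$ satisfying Assumptions 1 and 2, the resulting team decision is ε-stationary with probability at least $2/3$.

### B. Upper Bounds

The benchmark is the iteration of [1] with identity scaling, run synchronously with rounded steps. Its analysis is standard.

*Proposition 1 (Gradient Negotiation):* For fixed $d$, there is a successful protocol with at most $2d\epsilon^{-2}+1$ rounds and messages of $O(\log(1/\epsilon))$ bits.

*Proof:* Start at 0 and put $h=\epsilon/\sqrt d$. Each agent rounds the entries of $-\nabla_iJ$ towards zero to multiples of $h$, then takes and broadcasts this step. The joint step $\mathbf s$ satisfies $\nabla J^T\mathbf s\le-\|\mathbf s\|^2$, so $J$ falls by at least $\|\mathbf s\|^2/2$. Thus $\|\mathbf s\|\le\sqrt2$, and at most $2/h^2$ steps are nonzero. When $\mathbf s=0$, the decision is ε-stationary. ∎

For the smallest teams, Assumption 3 allows an exponential saving.

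*Proposition 2 (Two Agents):* If $p=2$ and $d_1=1$, then $O(\log^2(1/\epsilon))$ bits suffice, for any $d_2$.

*Proof:* Write $\mathbf v=(x,y)$, let $\varrho(u)=\sqrt{1+\|u\|^2}-1$, and set
$$\tilde J=J-J(0)+\tfrac\epsilon4\big(\varrho(x)+\varrho(y)\big),\qquad \phi(x)=\min_y\tilde J(x,y).$$
Then $\|\nabla\tilde J-\nabla J\|\le\epsilon/2$, $\phi(0)\le0$, and $\phi(x)\ge1$ for $|x|\ge9/\epsilon$.

Agent 1 knows $\tilde J(x,0)$ and agent 2 knows $\min_y[\tilde J(x,y)-\tilde J(x,0)]$. These sum to $\phi(x)$. Both are $O(\epsilon^{-2})$ for $|x|\le10/\epsilon$, since $\|\nabla J(0)\|\le\sqrt2$. With $h=\epsilon/8$, exchanging $O(\log(1/\epsilon))$ bits therefore gives an estimate $\hat\phi(x)$ within $h^2$ of $\phi(x)$.

Maintain three points of $h\mathbb Z$ such that the middle one has the least estimate, and repeatedly bisect the longer interval. After $O(\log(1/\epsilon))$ evaluations this finds $x$ with $\hat\phi(x)\le\hat\phi(x\pm h)$. Agent 2 chooses a minimiser $y$ for this $x$. Then $\nabla_y\tilde J=0$ and $\tilde J(x,y)\le\tilde J(x\pm h,y)+2h^2$. Since $|\partial_x^2\tilde J|\le2$, it follows that $|\partial_x\tilde J|\le3h<\epsilon/2$. ∎

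### C. Lower Bounds

*Theorem 1 (Communication):* For every $\delta\in(0,1)$ and $\ell\ge1$ there are an even integer $p$ and $\epsilon_0>0$ with the following property. For $\epsilon<\epsilon_0$, every successful protocol for $p$ agents with scalar decisions, using messages of at most $\epsilon^{-\ell}$ bits, has at least $\epsilon^{-2+\delta}$ rounds. The same holds for two agents with $d_1=d_2=p/2$.

A protocol that speaks one bit at a time is a special case, so $\epsilon^{-2+\delta}$ bits are also necessary.

The theorem also prices transmission delays. Suppose messages between the two agents take time at least $D$, and the traffic in each interval of length $D$ can be described by $\epsilon^{-\ell}$ bits. Each such interval is then a round, so the negotiation takes time $\Omega(D\epsilon^{-2+\delta})$.

The dependence of $p$ on $\ell$ is unavoidable. With $\epsilon^{-O(p)}$ bits, each agent could tabulate in one round every step it might take in Proposition 1.

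*Theorem 2 (Fixed Dimension):* For every $\delta\in(0,1)$ there is a dimension $d$ such that the following holds for all small ε. Consider any randomised algorithm that queries values and gradients and, with probability at least $2/3$, finds an ε-stationary point of every $J\in C^2(\mathbb R^d)$ with $\|\nabla^2J\|\le1$ and $J(0)-\inf J\le1$. It makes at least $\epsilon^{-2+\delta}$ queries in the worst case.

## III. Nested Locks

This section constructs a function to be maximised. A clock variable must pass $n$ locks, and the key to each lock is obtained by solving a smaller problem of the same kind. With $k$ levels there are at least $n^k$ keys, while the dimension does not depend on $n$.

The integers $k$ and $q$ are fixed and $n$ is large. Constants in $O(\cdot)$ may depend on $k$ and $q$, but never on $n$ or on the keys.

### A. Locks and Guides

Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\sigma'\le2$. Since $\sigma\ge0$ and $\sigma''$ is bounded, $\sigma'=O(\sqrt\sigma)$.

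A *key* is a point $c\in\{0,\dots,n-1\}^q$. For $u\in\mathbb R^q$, let $h=h_c(u)$ be the vector from $u$ to its projection on the *target* $c+[0,1]^q$, and put $\psi_c=\sum_i|h_i|^3$. The *lock* and the *guide* are
$$\chi_c(u)=(1-\psi_c(u))_+^3,\qquad g_c(u)=\frac12+\frac1{4nq}\sum_{i=1}^q u_i\big(1-2\sigma(u_i-c_i)\big).$$
On $[-2,n+2]^q$ both take values in $[0,1]$ and have $C^2$ norm $O(1)$. The lock equals 1 on the target, and vanishes unless $\|u-c\|_\infty<2$. Differentiation gives
$$h^T\nabla\chi_c\ge9\psi_c\chi_c,\qquad h^T\nabla g_c=\frac{\|h\|_1}{4nq}.\tag{1}$$

### B. Recursive Construction

Level $j$ has variables $y_j=(\tau,u^0,u^1)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, namely a clock and two *registers*. Their *core* is the box $[0,3n]\times[0,n]^{2q}$. Let $\mathcal Y$ be the core enlarged by 1 in every coordinate direction.

A *puzzle* of depth $j$ is a function $G(y_1,\dots,y_j;P)$ with a parameter $P\in[0,1]$. The puzzle of depth 0 is $G=P$. A puzzle of depth $j\ge1$ is built from keys $c_1,\dots,c_n$ and puzzles $G_1,\dots,G_n$ of depth $j-1$. Write $\chi_m,g_m$ for the lock and guide of $c_m$, and set $\chi_0\equiv1$, $g_0\equiv0$.

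Period $m$ is the interval $3(m-1)\le\tau\le3m$. The first period is extended to $-\infty$ and the last to $+\infty$. In period $m$, put
$$t=\tau-3(m-1),\qquad \sigma_i=\sigma(t-i+1)\quad(i=1,2,3),$$
and let $u=u^{(m-1)\bmod2}$ and $w=u^{m\bmod2}$. Define
$$\lambda=\sigma_3+(1-\sigma_3)\chi_{m-1}(u),\qquad \omega=1-\sigma_2+\sigma_2\chi_m(w),\qquad W=\lambda\omega,$$
$$H=5+4\tau+\frac{\sigma_1-\sigma_3}{2}\Big[g_{m-1}(u)+G_m\big(y_1,\dots,y_{j-1};g_m(w)\big)\Big]+\sigma(\tau-3n+1)P,$$
$$G=\frac{WH+4n-\tau}{20n}.\tag{2}$$

A period has three phases. The first switches on the subpuzzle, the second locks $w$ at the new key, and the third releases $u$ and switches the subpuzzle off.

Adjacent periods agree at their common endpoint, where all derivatives of the $\sigma_i$ vanish, so $G$ is $C^2$. By induction, the following hold on $\mathcal Y^j$:
$$0\le G\le1,\qquad 1\le H=O(n),\qquad 2\le\partial_\tau H\le6,\qquad \partial_PG\ge0.\tag{3}$$

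### C. Stationary Points

Call a vector *outward* at $y_i$ if each of its entries is nonnegative when that coordinate lies above its core interval, nonpositive when it lies below, and zero otherwise.

*Lemma 1 (No Early Stationary Points):* Let $G$ have depth $j\ge1$, let $P\in[0,1]$, and let $y_1,\dots,y_j\in\mathcal Y$. Suppose that for every $i\le j$, the vector $\nabla_{y_i}G$ is within $Cn^{i-j-5}$ of an outward vector. If $n\ge n_0(j,q,C)$, then the top-level variables satisfy $\tau>3n$ and $\chi_n(w)\ge2/3$. In particular, $\partial_PG\ge1/(30n)$.

*Proof:* Use induction on $j$, allowing constants to depend on $C$. Put $\tilde G=WH-\tau$. Its gradient in $y_j$ is within $\eta=O(n^{-4})$ of an outward vector.

*1) The weight $W$ is not too small:* If $\tau\le0$, then $W=1$. Otherwise $\partial_\tau\tilde G\ge-\eta$, so (3) gives
$$H\,\partial_\tau W+6W\ge1-\eta.\tag{4}$$
Moreover,
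$$\partial_\tau W=\sigma_3'(1-\chi_{m-1})\,\omega-\sigma_2'(1-\chi_m)\,\lambda.\tag{5}$$
This is at most $O(\sqrt{\sigma_3})\,\omega\le O(\sqrt W)$. Hence $1/W=O(n^2)$ in all cases.

*2) The registers are drawn to their targets:* Let $h$ be the vector from $w$ to the target of $c_m$, or, when $m\ge2$, from $u$ to the target of $c_{m-1}$. Targets lie in the core, so $h$ has a nonpositive inner product with any outward vector. The derivative of $\tilde G$ along $h$ is therefore at most $\eta\|h\|$.

The register enters $\tilde G$ only through its lock and its guide, and $\tilde G$ is nondecreasing in both. By (1), both contributions to this derivative are nonnegative. This has two consequences.

(a) Suppose the register's factor in $W$ equals its lock. The lock is then positive, so $\|h\|\le\sqrt q$, and $9\psi W\le\eta\sqrt q$. Thus $\psi=O(n^{-2})$ and the factor is $1-o(1)$. Consequently $\lambda=1-o(1)$ when $t\le2$, and $\omega=1-o(1)$ when $t\ge2$. For $m=1$, $\lambda$ is identically 1.

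(b) Suppose the derivative of $\tilde G$ with respect to the guide's value is at least a positive constant times $n^{-2}$. By (1), the guide contributes at least a positive constant times $n^{-3}\|h\|$. This forces $h=0$, so the lock equals 1.

*3) The clock is pushed forward:* It is now shown that $W\ge2/3$ and $\partial_\tau W\ge0$ in each phase.

If $t\le1$, then $\omega=1$ and $\partial_\tau W=0$, and (a) gives $W=1-o(1)$.

If $t\ge2$, then $\partial_\tau W\ge0$ by (5), and $\omega=1-o(1)$ by (a). When $m=1$ or $\sigma_3\ge3/4$, one has $\lambda\ge3/4$. Otherwise $g_{m-1}$ has coefficient at least $W/8$ in $\tilde G$, and (b) gives $\lambda=1$.

If $1<t<2$, then $\partial_\tau W\le0$, so (4) gives $W\ge1/7$. For $i<j$,
$$\nabla_{y_i}G=\frac{W}{40n}\nabla_{y_i}G_m.$$
Thus $G_m$ satisfies the hypothesis with constant $280C$, and $\partial_PG_m\ge1/(30n)$ by induction. When $j=1$ this derivative is simply 1. Now (b) applies to $w$ and gives $\chi_m(w)=1$. Hence $W=1-o(1)$ and $\partial_\tau W=0$.

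In every phase, therefore, $\partial_\tau\tilde G\ge2W-1\ge1/3$. This is compatible with the hypothesis only if $\tau>3n$. There $W=\chi_n(w)$ and $\partial_PG=W/(20n)$. ∎

### D. Local Description

From now on $G$ is a puzzle of depth $k$ with $P=0$. Put $\mu_j=n^{j-k}$.

A *cell* of level $j$ is an integer point $a$ of $\mathcal Y^{k-j+1}$, in the variables $y_j,\dots,y_k$. Its *cube* is the set of points within sup-distance 1 of $a$.

*Lemma 2 (Decomposition):* One can write $G=\sum_{j=1}^kF_j$, where $F_j$ depends only on $y_j,\dots,y_k$. On the cube of any level-$j$ cell, $F_j$ has $C^2$ norm $O(\mu_j)$. As the keys vary, its restriction to that cube takes at most $2^s$ different values, where $s=O(1)$.

*Proof:* Put $G^{[1]}=G$. For $2\le j\le k+1$, obtain $G^{[j]}$ by replacing all puzzles of depth $j-1$ by zero. Set $F_j=G^{[j]}-G^{[j+1]}$.

Equation (2) is affine in its subpuzzle, with coefficient $W(\sigma_1-\sigma_3)/(40n)$ of $C^2$ norm $O(1/n)$. So $F_j$ is a product of $k-j$ such coefficients and one function of $C^2$ norm $O(1)$.

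A cube meets $O(1)$ periods at each level, so only $O(1)$ keys are involved. The restrictions of $\chi_c$ and $g_c$ to the cube are unchanged if each coordinate of $c$ is clipped to within distance 4 of the corresponding coordinate of $a$. Each key thus contributes $O(1)$ possibilities. ∎

For each cell $a$, list the possible restrictions as $f_{a,z}$, $z\in\{0,1\}^s$, with repetitions if needed. These lists do not depend on the keys. Let $z_a$ be the first index of the actual restriction. The *description* $\mathbf z$ of the puzzle consists of all the $z_a$. Its length $N$ satisfies $n^{2q}\le N\le n^{O(1)}$.

### E. Query Bound

Number the keys recursively in the order: keys of $G_1$, then $c_1$, keys of $G_2$, then $c_2$, and so on. There are between $n^k$ and $2n^k$ keys, and the last is the top-level key $c_n$. Choose them independently and uniformly.

*Lemma 3 (One Key per Batch):* Suppose a randomised algorithm reads $O(n^{q-k-1})$ bits of $\mathbf z$ in fewer than $n^k$ adaptive batches. The probability that it outputs a point within sup-distance 3 of the last key is $O(1/n)$.

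*Proof:* Say that a cell *hits* a key if one of its registers is within sup-distance 3 of that key. If it does not, the key's lock vanishes on the whole cube. A fixed cell hits a given key with probability $O(n^{-q})$.

The main step is the following claim. If $a$ hits no key numbered $l$ or later, then $z_a$ is determined by the first $l$ keys.

Fix a point of the cube. Consider any puzzle in the recursion that is preceded by fewer than $l$ keys. By induction on depth, it has two properties:

- Its value is an expression in $P$ and the first $l$ keys.
- $P$ occurs in this expression only if all of the puzzle's own keys have numbers below $l$.

Both hold at depth 0, and for a puzzle that has been replaced by zero. For the inductive step, let the point lie in period $m$.

Suppose $m\ge2$ and $c_{m-1}$ has number at least $l$. Both locks vanish, so $W=\sigma_3(1-\sigma_2)=0$, and the value involves neither the keys nor $P$.

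Otherwise $\chi_{m-1}$ and $g_{m-1}$ are permitted, and the inductive hypothesis applies to $G_m$. The guide $g_m$ occurs only if every key before $c_m$ has number below $l$, in which case $c_m$ has number at most $l$. The lock $\chi_m$ vanishes unless $c_m$ has number below $l$. Finally, the coefficient of $P$ is nonzero only if $m=n$ and $\chi_n(w)\ne0$, which requires $c_n$ to have number below $l$.

This completes the induction. Applying it to $G^{[j]}$ and $G^{[j+1]}$ proves the claim.

Now run a modified experiment. Answer batch $l$ using the functions of the first $l$ keys supplied by the claim, extended arbitrarily where they are undefined. The queries of batch $l$ are then independent of all keys numbered $l$ or later. The probability that some query hits such a key is at most
$$O(n^{q-k-1})\cdot2n^k\cdot O(n^{-q})=O(1/n).$$
Outside this event, the modified and true runs coincide. The output of the modified run is independent of the last key, and so is close to it with probability $O(n^{-q})$. ∎

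## IV. Distribution over the Team

### A. Simulation Theorem

Two parties, Alice and Bob, each hold $N$ strings of $b$ bits. Their inputs *encode* $\mathbf z\in\{0,1\}^N$ if the inner product modulo 2 of the $i$th pair of strings equals the $i$th bit of $\mathbf z$, for every $i$. The following is the randomised lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi, specialised to inner product.

*Theorem 3 (Simulation [14]):* There is an absolute constant $c_0$ such that the following holds for $b\ge c_0\log_2N$. Let a public-coin two-party protocol use $r$ alternating messages and $L\le2bN$ bits. Then there is a randomised algorithm that reads $O(L/b+1)$ bits of any $\mathbf z$ in at most $r$ batches and outputs a transcript. Its distribution is within total variation distance $2^{-\Omega(b)}$ of that of the protocol's transcript on a uniformly random encoding of $\mathbf z$.

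Take $b=\lceil c_0\log_2N\rceil$. For each cell $a$, Alice holds a tuple $\alpha_a$ of $s$ strings and Bob holds a tuple $\beta_a$. Write $z_a=\langle\alpha_a,\beta_a\rangle$ for their $s$ inner products. Since $2^{bs}=n^{O(1)}$, the possible values of $\alpha_a$ can be identified with distinct points of $\{1,\dots,n\}^e$, for a constant $e$. These points are called *pointers*.

### B. Team Objective

Alice's part of the objective holds extra variables at her pointers. Bob's part uses these variables to select the correct local functions.

Let $\theta_a$ be a smooth, translation-invariant partition of unity on the integer lattice, with $\theta_a$ supported within sup-distance $2/3$ of $a$. The $\theta_a$ of the level-$j$ cells sum to 1 on $\mathcal Y^{k-j+1}$. Let $\zeta$ denote a smooth cutoff, in the appropriate dimension, equal to 1 for sup-norm at most $5/6$ and to 0 for sup-norm at least 1. Colour each cell by the vector $\kappa(a)$ of parities of its coordinates.

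Alice controls $y=(y_1,\dots,y_k)$, together with a vector $\xi_{j\kappa}\in\mathbb R^e$ for each level $j$ and colour $\kappa$. Write $\xi_j=(\xi_{j\kappa})_\kappa$. Bob controls a second copy $(y',\xi')$. The total number $p$ of scalar variables depends only on $k$ and $q$.

Below, $a$ ranges over the cells of level $j$, $\alpha$ ranges over all pointers, and $\varrho(u)=\sqrt{1+\|u\|^2}-1$ as before. Define
$$\Xi_{j\kappa}(y)=\sum_{a:\,\kappa(a)=\kappa}\zeta\big((y_j,\dots,y_k)-a\big)\,\alpha_a,$$
$$J_A(y,\xi)=n^2\sum_j\mu_j\sum_\kappa\varrho\big(\xi_{j\kappa}-\Xi_{j\kappa}(y)\big),$$
$$J_B(y',\xi')=\sum_j\sum_a\theta_a(y')\sum_\alpha\zeta\big(2(\xi'_{j\kappa(a)}-\alpha)\big)\,f_{a,\langle\alpha,\beta_a\rangle}(y').$$

Let $\Pi(y_j')$ be the sum, over the coordinates of $y'_j$, of $\int_0^x\sigma$, where $x$ is the distance of the coordinate from its core interval. Its gradient is outward. Set
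$$\mathcal J=J_A-J_B+n^2\sum_j\mu_j\Big(\tfrac12\|y_j-y'_j\|^2+\tfrac12\|\xi_j-\xi'_j\|^2+\Pi(y'_j)\Big).\tag{6}$$

The team decision $\mathbf v$ consists of these variables, with each variable of level $j$ multiplied by $\sqrt{\mu_j}$. The team objective is $J(\mathbf v)=\mathcal J/(C_1n^4)$, for a sufficiently large constant $C_1$.

*Lemma 4 (Embedding):* For large $n$, the following hold.

(i) $J$ satisfies Assumptions 1 and 2, both for $p$ scalar agents and for the two agents Alice and Bob.

(ii) The partial derivatives of $J$ in a party's variables, as functions of $\mathbf v$, depend only on that party's input.

(iii) Suppose the inputs encode the description of a puzzle and $\|\nabla J(\mathbf v)\|\le n^{-k/2-10}$. Then the register $u^{n\bmod2}$ of $y'_k$ is within sup-distance 2 of the last key.

*Proof:* Only $O(1)$ summands are nonzero at any point. The level-$j$ part of $J_B$ has $C^2$ norm $O(\mu_j)$ by Lemma 2. Each $\Xi_{j\kappa}$ has $C^2$ norm $O(n)$, and $\varrho$ has bounded first and second derivatives.

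The level-$j$ part of (6) therefore has second derivatives $O(n^4\mu_j)$. It involves only variables of levels $i\ge j$, for which $\mu_i\ge\mu_j$. Its second derivatives in $\mathbf v$ are thus $O(n^4)$. Also, $\mathcal J(0)=O(n^3)$ and $\mathcal J\ge-O(1)$. This proves (i). Part (ii) holds because the terms joining the two parties do not depend on either input.

For (iii), note that $\sqrt{\mu_j}\ge n^{-k/2}$. Every partial derivative of $\mathcal J$ in a level-$j$ variable is therefore $O(n^{-6}\mu_j)$. Adding the derivatives for the two copies gives
$$\nabla_{\xi_j}J_A=\nabla_{\xi'_j}J_B+O(n^{-6}\mu_j),\tag{7}$$
$$\nabla_{y'_i}J_B=n^2\mu_i\nabla\Pi(y'_i)+\nabla_{y_i}J_A+O(n^{-6}\mu_i).\tag{8}$$
Since $\Xi_{j\kappa}$ depends on $y_i$ only when $j\le i$, the chain rule gives
$$\|\nabla_{y_i}J_A\|\le O(n)\sum_{j\le i}\|\nabla_{\xi_j}J_A\|.\tag{9}$$

*1) Bob reads the correct pointers:* As $\nabla_{\xi'_j}J_B=O(\mu_j)$, equation (7) gives $\nabla_{\xi_j}J_A=O(\mu_j)$. The form of $J_A$ then implies
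$$\xi_{j\kappa}-\Xi_{j\kappa}(y)=O(n^{-2}).$$
Smallness of $\nabla_{\xi_j}\mathcal J$ gives $\xi_j-\xi'_j=O(n^{-2})$. By (9), $\nabla_{y_i}J_A=O(n\mu_i)$, so smallness of $\nabla_{y_i}\mathcal J$ gives $y_i-y'_i=O(n^{-1})$.

Let $a$ be a level-$j$ cell such that the support of $\theta_a$ contains $y'$. Then $(y_j,\dots,y_k)$ is within $5/6$ of $a$. Other cells of the same colour are at distance at least 2 from $a$, so $\Xi_{j\kappa(a)}(y)=\alpha_a$. Hence $\xi'_{j\kappa(a)}=\alpha_a+o(1)$. In a neighbourhood of the given point, therefore,
$$J_B=\sum_j\sum_a\theta_a(y')f_{a,z_a}(y').\tag{10}$$

*2) The puzzle is nearly stationary:* By (10), $\nabla_{\xi'}J_B=0$. Using (7) and (9) a second time gives $\nabla_{y_i}J_A=O(n^{-5}\mu_i)$. Equation (8) becomes
$$\nabla_{y'_i}J_B=n^2\mu_i\nabla\Pi(y'_i)+O(n^{i-k-5}).\tag{11}$$
The left side is $O(\mu_i)$, so $\nabla\Pi(y'_i)=o(1)$. Thus each $y'_i$ lies in the interior of $\mathcal Y$, where (10) equals $G(y')$. Equation (11) is then the hypothesis of Lemma 1, which gives $\chi_n(w)>0$. ∎

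### C. Proofs of the Lower Bounds

*Proof of Theorem 1:* Choose $k$ with $2k/(k+20)>2-\delta$, and set
$$q=2k+1+\lceil\ell(k+20)/2\rceil,\qquad n=\lfloor\epsilon^{-2/(k+20)}\rfloor.$$
This fixes $p$ independently of ε, and ensures $\epsilon\le n^{-k/2-10}$.

Suppose a successful protocol has $r<\epsilon^{-2+\delta}$ rounds, so that $r=o(n^k)$. By Lemma 4(i) and (ii), Alice and Bob can run it on $J$, each simulating the agents who control that party's variables.

At the end, Bob announces the integer point of $[-1,n+1]^q$ nearest to the register in Lemma 4(iii). Whenever the inputs encode the description of a puzzle, this point is within distance 3 of the last key with probability at least $2/3$.

The two-party protocol has at most $2r+2$ messages. Its length is
$$L=O(pr\epsilon^{-\ell}+\log n)=O(n^{q-k-1}),$$
which is below $2bN$ for large $n$. Theorem 3 gives an algorithm that reads $O(n^{q-k-1})$ bits of $\mathbf z$ in $o(n^k)$ batches. It outputs a point within distance 3 of the last key with probability at least $2/3-o(1)$. This contradicts Lemma 3. ∎

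*Proof of Theorem 2:* Use the same parameters with $\ell=1$. For each $z\in\{0,1\}^s$, fix one pair of tuples with inner products $z$, and use it at every cell with $z_a=z$. The value and gradient of $J$ at any point then depend on $O(1)$ bits of $\mathbf z$, whose positions are determined by the point.

An algorithm making fewer than $\epsilon^{-2+\delta}$ queries can thus be simulated with $o(n^k)$ batches of $O(1)$ bits each. By Lemmas 3 and 4(iii), it succeeds with probability $o(1)$ over the random keys. ∎

## V. Conclusion

For smooth non-convex objectives, the exponent 2 in the round count of gradient negotiation cannot be lowered uniformly over teams of fixed size. Unlimited local computation, shared randomness and messages of any prescribed polynomial length do not change this. By contrast, two agents gain exponentially from local computation when one decision is scalar.

The lower bound is a worst-case statement. It does not apply to convex objectives, and makes no claim about the particular search objective of [1]. The team size produced by the proof is very large and has not been optimised. The exponent for a given small team is not determined here, the first such case being three agents with scalar decisions.
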